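\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\mathsf{dom}\,}
\newcommand{\conv}{\mathsf{conv}\,}
\newcommand{\diam}{\mathsf{diam}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
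\allowdisplaybreaks

\title{On the Optimal Linear Minimization Oracle Complexity of Making the Frank--Wolfe Gap Small for Convex H\"older Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem $\min_y f(Ay)+g(y)$, in which $f$ is convex and $(M,\nu)$-H\"older smooth, $g$ is convex and accessed through a linear minimization oracle (LMO), and $A(\dom g)$ has Euclidean diameter at most $D$. Zhao recently showed that active-hull methods need $\Theta\big(M^{2/(1+\nu)}D^2\eps^{-2/(1+\nu)}\big)$ LMO calls to reduce the objective gap to $\eps$. We ask how many calls are needed to reduce the \emph{Frank--Wolfe gap}, which is the residual of the first-order optimality condition. The known bound for this stronger criterion is of order $\eps^{-1/\nu}$. We prove that, in high dimension, the answer is $\Theta\big(\nu^{-2}M^{2/(1+\nu)}D^2\eps^{-2/(1+\nu)}\big)$, with absolute constants, for all $\nu\in(0,1]$ and $\eps\le10^{-4}\nu MD^{1+\nu}$. For $\nu=0$ there is no dimension-free bound. The upper bound is attained by the last iterate of a primal-dual method that freezes the weights of the LMO answers one at a time. The lower bound holds for randomized methods that know $f$ completely. We also give a meta algorithm that turns any method for the objective gap into one for the Frank--Wolfe gap. For $A=I$ and fixed $\nu>0$, it is optimal in both gradient and LMO calls.
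\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the convex composite problem
\begin{equation}
p^*:={\min}_{y\in\R^n}\;\{p(y):=f(Ay)+g(y)\}. \tag{P}\label{eq:P}
\end{equation}
Here $A:\R^n\to\R^m$ is linear, $g$ is proper, closed and convex, and $f:\R^m\to\R$ is convex and $(M,\nu)$-H\"older smooth in the Euclidean norm, with $M>0$ and $\nu\in[0,1]$:
\begin{equation}
0\le f(x)-f(z)-\ip{s}{x-z}\le\frac{M}{1+\nu}\norm{x-z}^{1+\nu},\qquad\forall\,x,z\in\R^m,\quad\forall\,s\in\partial f(z).\label{eq:holder}
\end{equation}
Following Zhao~\cite{Zhao_26a}, we make two assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item For every $\lambda\in\R^n$, a \emph{linear minimization oracle} (LMO) returns a minimizer of $\ip{\lambda}{\cdot}+g$.
\item The set $A(\dom g)$ has diameter at most $D$, where $0<D<+\infty$.
\end{enumerate}
When $A=I$ and $g$ is the indicator function of a convex compact set $\calY$, problem~\eqref{eq:P} reads
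\begin{equation}
{\min}_{y\in\calY}\;f(y).\tag{$\rm P_0$}\label{eq:P0}
\end{equation}
We work with the \emph{active-hull} (AH) methods of Lan~\cite{Lan_13} and Zhao~\cite{Zhao_26a}, recalled in Algorithm~\ref{algo:AH}. Such a method may be randomized and may use any information about $f$ and $A$. It learns about $g$ only from the starting point and the LMO.

\begin{algorithm}[t]
\caption{Active-Hull Methods}\label{algo:AH}
\begin{algorithmic}
\State {\bf Input}: $y_0\in\dom g$ and a budget $K\ge1$
\For{$k=1,\ldots,K$}
\State Choose a query $\lambda_k\in\R^n$ and receive $y_k\in\argmin_y\,\ip{\lambda_k}{y}+g(y)$
\EndFor
\State {\bf Output}: a point $\hat y_K\in\conv\{y_0,\ldots,y_K\}$
\end{algorithmic}
\end{algorithm}

There are two standard measures of the accuracy of a point $y\in\dom g$. One is the objective gap $p(y)-p^*$. The other is the \emph{Frank--Wolfe (FW) gap}
\begin{equation}
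G(y):={\max}_{v\in\dom g}\;\big\{\ip{\nabla f(Ay)}{Ay-Av}+g(y)-g(v)\big\}\;\ge\;p(y)-p^*.\label{eq:gap}
\end{equation}
(For $\nu>0$ the function $f$ is differentiable. For $\nu=0$ we use the most favorable subgradient.) The inequality $G(y)\le\eps$ says that $-A^*\nabla f(Ay)$ is an $\eps$-subgradient of $g$ at $y$, so $G$ plays the role that the gradient norm plays in unconstrained problems. It can be evaluated from $y$ alone, with one gradient and one LMO call, and it is the usual stopping criterion. In potential games, such as traffic assignment, it measures what the players could gain by deviating at the current costs.

The LMO complexity of the objective gap is now understood. To describe it, write
\begin{equation}
\chi:=MD^{1+\nu}/\eps.
\end{equation}
The FW method~\cite{Frank_56} reaches objective gap $\eps$ in $O(\chi^{1/\nu})$ calls~\cite{Nest_18,Ghad_19}. The sliding method of Ouyang and Squires~\cite{Ouyang_23} takes $O(\chi^{4/(1+3\nu)})$ calls. Zhao~\cite{Zhao_26a} proved that in high dimension the optimal number is
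\begin{equation}
\Theta\big(\chi^{\frac{2}{1+\nu}}\big)\qquad\mbox{for all }\nu\in[0,1],\label{eq:obj_comp}
\end{equation}
which extends earlier results for $\nu\in\{0,1\}$~\cite{Lan_13,Jaggi_13,Theku_20,Asgari_22}. The sequel~\cite{Zhao_26b} attains~\eqref{eq:obj_comp} together with the optimal number of gradient calls.

Much less is known about the FW gap. The FW method controls it at the same rate as the objective gap: some iterate satisfies $G(y)\le\eps$ within
\begin{equation}
O\big(\chi^{1/\nu}\big)\label{eq:FW_comp}
\end{equation}
calls~\cite{Jaggi_13,Ghad_19,Ito_23}. We know of no better published bound. The faster methods above are analyzed for the objective gap, and the standard conversion to the FW gap is expensive. Indeed, for $M=D=1$ and fixed $\nu$, an FW step from $y$ is only guaranteed to decrease $p$ by a multiple of $G(y)^{(1+\nu)/\nu}$. Solving~\eqref{eq:P} to this accuracy by~\eqref{eq:obj_comp} costs $O(\chi^{2/\nu})$ calls. Running $K$ iterations of Zhao's method and then $K$ FW steps gives $O(\chi^{2(1+\nu)/(\nu(3+\nu))})$. All these exponents tend to infinity as $\nu\to0$.

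The obstacle is tied to the way~\eqref{eq:obj_comp} is achieved. Zhao's method rests on a ``separation principle'': the LMO is not queried at the gradient of the point being constructed. The FW gap, in contrast, is defined through exactly that gradient, and the gradient can change by $\eps$ when the point moves by only $\eps^{1/\nu}$. This suggests the following question.
\begin{center}\em
Does the improvement from~\eqref{eq:FW_comp} to~\eqref{eq:obj_comp} carry over to the FW gap, and if so, at what price?
\end{center}

We show that it does, and that the price is a factor $\nu^{-2}$. In high dimension, the optimal number of LMO calls for an AH method to find $y$ with $G(y)\le\eps$ is
\begin{equation}
\Theta\Big(\nu^{-2}\,M^{\frac{2}{1+\nu}}D^2\eps^{-\frac{2}{1+\nu}}\Big)\qquad\mbox{for all }\nu\in(0,1]\mbox{ and }0<\eps\le10^{-4}\nu MD^{1+\nu},\label{eq:main}
\end{equation}
where the hidden constants are absolute. For $\nu=1/10$, for instance, the exponent of $1/\eps$ drops from $10$ in~\eqref{eq:FW_comp} to $20/11$. At $\nu=0$ the two criteria behave very differently: with fewer than $n$ calls, no AH method can guarantee an FW gap below $MD/5$.

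Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} attains~\eqref{eq:main} with a first-order method that builds on Zhao's primal-dual step. Its new feature is that the weight of each LMO answer is fixed once and for all, so that later answers correct the output on smaller and smaller scales. Section~\ref{sec:meta} uses the same idea in a meta algorithm, which gives up one more factor $\nu^{-1}$ but applies to any method for the objective gap. Combined with~\cite{Zhao_26b}, it makes the number of gradient calls optimal as well, for $A=I$ and each fixed $\nu>0$.

\section{A Lower Bound}\label{sec:lower}

We write $[s]:=\{1,\ldots,s\}$, and denote by $e_i$ and $E_{i,j}$ the standard basis vectors and matrices. Matrices carry the Frobenius norm. The following standard fact (cf.~\cite{Dev_14,Nest_15} and~\cite[Lemma~3.2]{Zhao_26a}) is used in all sections.

\begin{lemma}\label{lem:coco}
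Let $f$ satisfy~\eqref{eq:holder} with $\nu\in(0,1]$. For all $x,z\in\R^m$ and $r>0$,
\begin{align}
\norm{\nabla f(z)-\nabla f(x)}^2&\le Mr^{\nu-1}\big(\ip{\nabla f(z)-\nabla f(x)}{z-x}+Mr^{1+\nu}\big),\label{eq:coco}\\
\norm{\nabla f(z)-\nabla f(x)}&\le2M\norm{z-x}^\nu.\label{eq:grad_holder}
\end{align}
\end{lemma}

\begin{proof}
Put $L:=Mr^{\nu-1}$ and $d:=\nabla f(z)-\nabla f(x)$. The weighted AM--GM inequality gives $\frac{M}{1+\nu}t^{1+\nu}\le\frac L2t^2+\frac12Mr^{1+\nu}$ for $t\ge0$. Bounding $f(z-d/L)$ from below by the linearization at $x$, and from above by~\eqref{eq:holder} at $z$, we get
\[
\tfrac1{2L}\norm{d}^2\le f(z)-f(x)-\ip{\nabla f(x)}{z-x}+\tfrac12Mr^{1+\nu}.
\]
Adding the same inequality with $x$ and $z$ exchanged proves~\eqref{eq:coco}. For $r=\norm{z-x}>0$, it shows that $a:=\norm{d}/(Mr^\nu)$ satisfies $a^2\le a+1$. Hence $a\le2$.
\end{proof}

By~\eqref{eq:gap}, the lower bound in~\eqref{eq:obj_comp} applies to the FW gap. The next theorem improves it by a factor that is unbounded as $\nu\to0$.

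\begin{theorem}\label{thm:lower}
Let $\nu\in(0,1]$, $M,D>0$ and $K\ge1$. There exist a dimension $n$ and a convex $(M,\nu)$-H\"older smooth function $f$ on $\R^n$ with the following property. For every randomized AH method with at most $K$ LMO calls, there is an instance of~\eqref{eq:P0} with objective $f$ and $\diam(\calY)\le D$, together with a starting point and an LMO, such that with probability at least $3/4$,
\begin{equation}
G(\hat y_K)\ge10^{-3}\min\{\nu^{-1},K^{1/4}\}\,MD^{1+\nu}K^{-\frac{1+\nu}{2}}.\label{eq:lower}
\end{equation}
Consequently, if $\eps\le10^{-4}\nu MD^{1+\nu}$, any AH method that achieves $G(\hat y_K)\le\eps$ with probability at least $1/2$ on all instances must have
\begin{equation}
K\ge\big(10^{-3}\chi/\nu\big)^{\frac{2}{1+\nu}}=\Omega\big(\nu^{-2}\chi^{\frac2{1+\nu}}\big).\label{eq:lower_comp}
\end{equation}
\end{theorem}

\begin{proof}
Let $s:=\lceil\sqrt{K+2}\,\rceil$, so that $\sqrt K\le s\le2\sqrt K$, and set
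\begin{equation}
T:=s^2-1\ge K+1,\qquad\tau:=\min\{\nu^{-1},\sqrt s\},\qquad\kappa:=\frac{\tau}{4\sqrt s}\le\frac14,\qquad r:=\frac{\kappa e^{-\tau}}{\sqrt s}.\label{eq:lb_params}
\end{equation}
We work in $\R^{N\times N}\times\R^N$, where $N$ is chosen in Step~3. The $i$-th row of a matrix $X$ is denoted by $X_i$.

\smallskip
\noindent\emph{Step 1: The objective.} Let $\omega:=1+1/\nu\ge2$ and define
\begin{equation}
\calC:=\big\{(\Sigma,-\gamma):\gamma_i\ge\kappa\norm{\Sigma_i}^2\ \ \forall\,i\in[N]\big\},\qquad f(x):=\max_{\lambda\in\calC}\Big\{\ip{\lambda}{x}-\frac r\omega\norm{\lambda}^\omega\Big\}.\label{eq:hard_f}
\end{equation}
The set $\calC$ is closed and convex, and it contains $0$. By~\cite[Theorem~16.4]{Rock_70},
\[
f(x)={\min}_w\,\{\sigma_\calC(x-w)+\phi(w)\},\qquad\mbox{where}\quad\phi(w):=\frac{r^{-\nu}}{1+\nu}\norm{w}^{1+\nu}
\]
and $\sigma_\calC$ is the support function of $\calC$. The function $\phi$ is $(2^{1-\nu}r^{-\nu},\nu)$-H\"older smooth~\cite[Theorem~6.3]{Rodom_20}. Since $1\le\tau\le1/\nu$, we have
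\[
2^{1-\nu}r^{-\nu}=2^{1-\nu}(4s/\tau)^\nu e^{\tau\nu}\le4e\,s^\nu=:M_0.
\]
If $w$ attains the minimum at $x$, then for all $h$,
\[
f(x+h)-f(x)\le\phi(w+h)-\phi(w)\le\ip{\nabla\phi(w)}{h}+\frac{M_0}{1+\nu}\norm{h}^{1+\nu}.
\]
As $f$ is convex, it is therefore differentiable and $(M_0,\nu)$-H\"older smooth. Its gradient is the maximizer in~\eqref{eq:hard_f}. Also, $f\ge0$ and $\nabla f(0)=0$.

\smallskip
\noindent\emph{Step 2: A chain of atoms.} Take distinct row indices $i_1,\ldots,i_s\in[N]$. For each $b\in[s]$, take distinct column indices $j_{b,1},\ldots,j_{b,s}\in[N]$. Define the atoms $v_0,\ldots,v_T$, arranged in $s$ blocks of length $s$, by
\[
v_{(b-1)s+l-1}:=\Big(E_{i_b,j_{b,l}},\ \frac1{\sqrt s}\sum_{a=1}^be_{i_a}\Big),\qquad b,l\in[s].
\]
They have norm at most $\sqrt2$ and mutual distance at most $\sqrt3$. We claim that
\begin{equation}
\ip{\nabla f(x)}{x-v_T}\ge0.9\,\kappa/\sqrt s,\qquad\forall\,x\in\conv\{v_0,\ldots,v_{T-1}\}.\label{eq:claim}
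\end{equation}

Write $x=(X,u)$ and $\lambda:=\nabla f(x)=(\Sigma,-\gamma)$. Since $u\ge0$, the objective in~\eqref{eq:hard_f} is strictly decreasing in each $\gamma_i\ge0$, so $\gamma_i=\kappa\norm{\Sigma_i}^2$. Substituting this and differentiating in $\Sigma_i$ gives
\begin{equation}
X_i=\Big(2\kappa u_i+r\norm{\lambda}^{\omega-2}\big(1+2\kappa^2\norm{\Sigma_i}^2\big)\Big)\Sigma_i,\qquad\forall\,i\in[N].\label{eq:stationary}
\end{equation}
Let $R_b$ be the total weight that $x$ puts on blocks $b,\ldots,s$, so that $R_1=1$ and $R_{s+1}=0$. Then $u_{i_b}=R_b/\sqrt s$. The row $X_{i_b}$ has at most $s$ nonzero entries, and they sum to $R_b-R_{b+1}$. Hence $\norm{X_{i_b}}\ge(R_b-R_{b+1})/\sqrt s$.

Suppose that $\norm{\lambda}\le1$. Then the scalar factor in~\eqref{eq:stationary} is at most $2\kappa u_i+2r$. With $\sigma_b:=\norm{\Sigma_{i_b}}$, the definition of $r$ gives
\[
R_b-R_{b+1}\le2\kappa\sigma_b\,(R_b+e^{-\tau}).
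\]
Since $2\kappa\sigma_b\le1/2$ and $1-t\ge e^{-2t}$ on $[0,1/2]$, it follows that
\[
R_{b+1}+e^{-\tau}\ge e^{-4\kappa\sigma_b}(R_b+e^{-\tau}),\qquad\forall\,b\in[s].
\]
We multiply these inequalities and use $4\kappa\sum_b\sigma_b\le4\kappa\sqrt s=\tau$. The result is $e^{-\tau}\ge e^{-\tau}(1+e^{-\tau})$, a contradiction.

Thus $1<\norm{\lambda}^2\le\norm{\Sigma}^2+\norm{\Sigma}^4/16$, which forces $\norm{\Sigma}^2\ge0.9$. Moreover, the factor in~\eqref{eq:stationary} is positive, so $\Sigma$ vanishes wherever $X$ does. In particular, it vanishes at the entry $(i_s,j_{s,s})$ and outside the rows $i_1,\ldots,i_s$. Therefore
\[
\ip{\lambda}{v_T}=-\frac1{\sqrt s}\sum_{b=1}^s\gamma_{i_b}=-\frac{\kappa}{\sqrt s}\norm{\Sigma}^2.
\]
Together with $\ip{\lambda}{x}\ge f(x)\ge0$, this proves~\eqref{eq:claim}.

\smallskip
\noindent\emph{Step 3: Hiding the end of the chain.} Define $\delta>0$ by $(T\delta)^\nu=\kappa/(80M_0\sqrt s)$, and note that $T\delta<0.1$. Fix an integer $N\ge s+64s^8/\delta^2$. Draw the indices in Step~2 uniformly at random, subject to the stated distinctness. Let $y_0:=v_0$ and
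\[
\calY:=\conv\,\bigcup_{t=0}^T\big\{y:\norm{y-v_t}\le(T-t)\delta\big\}.
\]
This set has diameter at most $2$, and its points have norm at most $2$. To a query $\lambda\ne0$, the LMO answers $v_t-(T-t)\delta\lambda/\norm{\lambda}$, where $t$ is the smallest minimizer of
\[
\psi_\lambda(t):=\ip{\lambda}{v_t}-(T-t)\delta\norm{\lambda}
\]
over $\{0,\ldots,T\}$. To $\lambda=0$ it answers $v_0$. This is an exact LMO for $\calY$.

Consider the \emph{truncated run} of the method, in which the $k$-th call minimizes $\psi_\lambda$ only over $t\le k$. In this run, the query $\lambda_k$ is a function of the random seed of the method and of $v_0,\ldots,v_{k-1}$. Condition on these. Call a basis vector \emph{hidden} if it occurs in one of $v_k,\ldots,v_T$ but in none of $v_0,\ldots,v_{k-1}$. There are at most $2s^2$ hidden vectors, and each is conditionally uniform on a set of at least $N-s$ basis vectors. By the Cauchy--Schwarz inequality, the conditional expectation of
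\[
Z_k:=\sum_{h\ \rm hidden}|\ip{\lambda_k}{h}|
\]
is at most $2s^2\norm{\lambda_k}/\sqrt{N-s}$. Markov's inequality and a union bound now show that $Z_k\le\delta\norm{\lambda_k}$ for all $k\le K$, with probability at least $1-2s^4/(\delta\sqrt{N-s})\ge3/4$.

Assume that this event occurs. For $t>k$, the vector $v_t-v_k$ is a combination of hidden vectors with coefficients in $[-1,1]$. Hence $\psi_{\lambda_k}(t)-\psi_{\lambda_k}(k)\ge\delta\norm{\lambda_k}-Z_k\ge0$, and truncation does not change the $k$-th answer. By induction on $k$, the true run coincides with the truncated run. Its output $y:=\hat y_K$ therefore lies within distance $T\delta$ of some $x\in\conv\{v_0,\ldots,v_K\}$. By~\eqref{eq:grad_holder}, we have $\norm{\nabla f(y)-\nabla f(x)}\le2M_0(T\delta)^\nu$ and $\norm{\nabla f(y)}\le4M_0$. Since $K\le T-1$, we may apply~\eqref{eq:claim} to get
\[
G(y)\ge\ip{\nabla f(y)}{y-v_T}\ge\ip{\nabla f(x)}{x-v_T}-8M_0(T\delta)^\nu\ge0.8\,\frac{\kappa}{\sqrt s}=\frac{\tau}{5s}.
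\]
By averaging, there is a fixed choice of the indices for which this holds with probability at least $3/4$ over the seed.

\smallskip
\noindent\emph{Step 4: Scaling.} The ratio $G/(MD^{1+\nu})$ is unchanged when the variable and the objective are rescaled. For the instance above, whose parameters are $M_0$ and $2$, it is at least
\[
\frac{\tau}{20e\,(2s)^{1+\nu}}\ge\frac{\min\{\nu^{-1},K^{1/4}\}}{320e\,K^{(1+\nu)/2}}.
\]
Since $320e<10^3$, this proves~\eqref{eq:lower}.

Finally, recall that $\nu^\nu\ge e^{-1/e}$. If $K\le\nu^{-4}$, the right-hand side of~\eqref{eq:lower} is at least $10^{-3}\nu^{1+2\nu}MD^{1+\nu}$, which exceeds $\eps$. So a successful method has $K>\nu^{-4}$, and then~\eqref{eq:lower} gives~\eqref{eq:lower_comp}.
\end{proof}

\begin{remark}
Atoms that consist of a common walk plus a private coordinate were used by Weibel, Gaillard, Koolen and Taylor~\cite{Weibel_26} in their regret lower bound for online learning with an LMO (see~\cite{Sinha_26} for deterministic learners). They also use a random embedding, a small ball and an index-dependent shrinkage to make the LMO reveal one atom per call. Step~3 is a variant of their argument. In their setting, the losses are disclosed gradually and are aligned with the chain. Here the objective is fixed, is known in advance, and says nothing about where the chain is. The new ingredients are the function~\eqref{eq:hard_f} and the inequality~\eqref{eq:claim}. Our construction has dimension $(K+1)^{O(1/\nu)}$, which we have not tried to reduce.
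\end{remark}

At $\nu=0$, an elementary example shows that the FW gap need not decrease at all.

\begin{prop}\label{prop:zero}
Let $\nu=0$ and $1\le K<n$. There is an instance of~\eqref{eq:P0} in $\R^n$ on which every AH method with at most $K$ LMO calls has $G(\hat y_K)\ge7MD/32$.
\end{prop}

\begin{proof}
Let $V$ be a finite $(1/2)$-net of the unit sphere in which any $n$ or fewer points are linearly independent. A generic small perturbation of a $(1/4)$-net has this property. Take $f(y):=(M/2)\norm{y}$ and $\calY:=(D/2)\,\conv V$, and let $y_0$ and all LMO answers lie in $(D/2)V$. The output $y$ is a convex combination of linearly independent points, so $y\ne0$ and $\partial f(y)=\{(M/2)u\}$, where $u:=y/\norm{y}$. Some $v\in V$ has $\norm{v+u}\le1/2$, that is, $\ip{u}{v}\le-7/8$. Hence $G(y)\ge(M/2)\ip{u}{y-(D/2)v}\ge7MD/32$.
\end{proof}

\section{A Primal-Dual Method with Frozen Weights and Its Rate Analysis}\label{sec:upper}

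From now on, $\nu\in(0,1]$.

\subsection{The Method}

Fix numbers $1=W_1\ge\cdots\ge W_K>0$, and put $W_{K+1}:=0$ and $w_k:=W_k-W_{k+1}$. Given points $y_1,\ldots,y_K\in\dom g$, define
\begin{equation}
\hat y_k:=\sum_{i<k}w_iy_i+W_ky_k\in\conv\{y_1,\ldots,y_k\},\qquad k\in[K].\label{eq:yhat}
\end{equation}
We think of $W_k$ as the weight that is still free at iteration $k$. The newest point $y_k$ provisionally receives all of it. At the next iteration it keeps the share $w_k$, which never changes again, and passes the rest to $y_{k+1}$. It follows that
\begin{equation}
\hat y_k-\hat y_K=\sum_{i>k}w_i(y_k-y_i),\qquad\mbox{and hence}\qquad\norm{A\hat y_k-A\hat y_K}\le W_kD.\label{eq:locked}
\end{equation}
Thus, at iteration $k$, the image under $A$ of the final output is already known to within $W_kD$. We shall let $W_k$ decay fast enough for the dual iterates to track the gradient at the final output, even though this output need not be close to a solution of~\eqref{eq:P}.

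The method is stated in Algorithm~\ref{algo:main}. The step~\eqref{eq:z-update} minimizes a separable quadratic and has a closed form. Each iteration makes one LMO call and at most $J$ gradient calls, and only a constant number of vectors must be stored. If $W_k\equiv1$ and $J=1$, then $\hat y_k=y_k$, and the iteration reduces to that of Zhao~\cite[Algorithm~2]{Zhao_26a}, which extends the method of Asgari and Neely~\cite{Asgari_22}. Those methods average the LMO answers afterwards. Algorithm~\ref{algo:main} feeds the running combination $\hat y_k$ back into the primal and dual steps.

\begin{algorithm}[t]
\caption{A First-Order Primal-Dual Method with Frozen Weights}\label{algo:main}
\begin{algorithmic}[1]
\State {\bf Input}: $y_0\in\dom g$, integers $K,J\ge1$, and positive parameters $\{W_k\}$, $\{\eta_k\}$, $\{\theta_k\}$
\State {\bf Set}: $\rho_k:=\theta_k\eta_k$ and $S_k:=\sum_{j=0}^{J-1}(1+\theta_k)^j$
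\State {\bf Initialize}: $\hat y_0=y_0$, $x_1=Ay_0$ and $\lambda_1=\nabla f(x_1)$
\For{$k=1,\ldots,K$}
\State Compute $y_k\in\argmin_y\,\ip{\lambda_k}{Ay}+g(y)$ and $\hat y_k=\hat y_{k-1}+W_k(y_k-y_{k-1})$
\State If $k=K$, {\bf output} $\hat y_K$ and stop
\State Set $z_0=x_k$, and for $j=0,\ldots,J-1$ compute
\begin{align}
z_{j+1}&=\argmin_{z\in\R^m}\;\ip{\nabla f(z_j)-\lambda_k}{z}+\frac{\eta_k}2\norm{z-z_j}^2+\frac{\rho_k}2\norm{A\hat y_k-z}^2\label{eq:z-update}\\
\mu_{j+1}&=\lambda_k+\rho_k(A\hat y_k-z_{j+1})\label{eq:mu-update}
\end{align}
\State Set $x_{k+1}=z_J$ and $\lambda_{k+1}=S_k^{-1}\sum_{j=0}^{J-1}(1+\theta_k)^j\mu_{j+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Rate Analysis of Algorithm~\ref{algo:main}}

No optimal solution of~\eqref{eq:P} appears in the analysis. Its place is taken by the output itself, through the quantities
\begin{equation}
\hat x:=A\hat y_K,\qquad\hat\lambda:=\nabla f(\hat x),\qquad\ell(y):=\ip{\hat\lambda}{Ay}+g(y).\label{eq:reference}
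\end{equation}
In this notation $G(\hat y_K)=\ell(\hat y_K)-\min\ell$. For $1\le k<K$, define
\begin{equation}
c_k:=\frac1{W_{k+1}}-\frac1{W_k}\ge0,\qquad\Gamma_k:=\sum_{i>k}w_i\big(\ell(y_k)-\ell(y_i)\big).\label{eq:c_Gamma}
\end{equation}
The first lemma bounds the FW gap by comparing each point with its successors. It holds no matter how $y_1,\ldots,y_{K-1}$ are produced.

\begin{lemma}\label{lem:roadmap}
Let $y_1,\ldots,y_K\in\dom g$, and suppose that $y_K$ minimizes $\ip{\lambda_K}{A\,\cdot}+g$ for some $\lambda_K\in\R^m$. Then
\begin{equation}
G(\hat y_K)\le\sum_{k=1}^{K-1}c_k\Gamma_k+D\norm{\lambda_K-\hat\lambda}.\label{eq:roadmap}
\end{equation}
\end{lemma}

\begin{proof}
Consider the tail averages $U_k:=W_k^{-1}\sum_{i\ge k}w_i\ell(y_i)$. For $k<K$, we have $W_kU_k=w_k\ell(y_k)+W_{k+1}U_{k+1}$, and so
\[
U_k-U_{k+1}=\frac{w_k}{W_k}\big(\ell(y_k)-U_{k+1}\big)=\frac{w_k}{W_kW_{k+1}}\Gamma_k=c_k\Gamma_k.
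\]
Since $\ell$ is convex, $\ell(\hat y_K)\le U_1=\ell(y_K)+\sum_{k<K}c_k\Gamma_k$. Finally, for every $v\in\dom g$, the optimality of $y_K$ gives
\[
\ell(y_K)-\ell(v)\le\ip{\hat\lambda-\lambda_K}{Ay_K-Av}\le D\norm{\lambda_K-\hat\lambda}.\qedhere
\]
\end{proof}

In Algorithm~\ref{algo:main}, every $y_k$ is an LMO answer, so $\ell(y_k)-\ell(y_i)\le\ip{\hat\lambda-\lambda_k}{Ay_k-Ay_i}$ for all $i$. By~\eqref{eq:locked},
\begin{equation}
\Gamma_k\le\ip{\hat\lambda-\lambda_k}{A\hat y_k-\hat x}.\label{eq:Gamma_bound}
\end{equation}
The primal and dual steps control the right-hand side, as we show next.

\begin{prop}\label{prop:step}
Let $1\le k<K$, and let $r_k>0$ satisfy $Mr_k^{\nu-1}\le2\eta_k$. Then
\begin{equation}
\begin{split}
\Gamma_k\le\;&\frac1{2\rho_k}\Big(\norm{\lambda_k-\hat\lambda}^2-(1+\theta_k)\norm{\lambda_{k+1}-\hat\lambda}^2\Big)\\
&+\frac{\eta_k}{2S_k}\Big(\norm{x_k-\hat x}^2-(1+\theta_k)^J\norm{x_{k+1}-\hat x}^2\Big)+\frac{\rho_k}2W_k^2D^2+Mr_k^{1+\nu}.
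\end{split}\label{eq:step}
\end{equation}
\end{prop}

\begin{proof}
Fix $0\le j<J$. The optimality condition of~\eqref{eq:z-update} is $\mu_{j+1}=\nabla f(z_j)+\eta_k(z_{j+1}-z_j)$. With $d:=\mu_{j+1}-\hat\lambda$ and $u:=z_{j+1}-\hat x$, equation~\eqref{eq:mu-update} and this condition become
\begin{align}
d+\rho_ku&=(\lambda_k-\hat\lambda)+\rho_k(A\hat y_k-\hat x)=:a,\label{eq:id1}\\
d-\eta_ku&=(\nabla f(z_j)-\hat\lambda)-\eta_k(z_j-\hat x).\label{eq:id2}
\end{align}
Apply~\eqref{eq:coco} with $r=r_k$. The bracket in~\eqref{eq:coco} is nonnegative and $Mr_k^{\nu-1}\le2\eta_k$, so
\[
\norm{\nabla f(z_j)-\hat\lambda}^2\le2\eta_k\ip{\nabla f(z_j)-\hat\lambda}{z_j-\hat x}+2\eta_kMr_k^{1+\nu}.
\]
By~\eqref{eq:id2}, this means that $\norm{d-\eta_ku}^2\le\eta_k^2\norm{z_j-\hat x}^2+2\eta_kMr_k^{1+\nu}$. Since $\rho_k=\theta_k\eta_k$, we also have the identity
\[
\norm{d+\rho_ku}^2+\theta_k\norm{d-\eta_ku}^2=(1+\theta_k)\big(\norm{d}^2+\rho_k\eta_k\norm{u}^2\big).
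\]
Combining the last two relations with~\eqref{eq:id1} yields
\[
(1+\theta_k)\norm{\mu_{j+1}-\hat\lambda}^2+\rho_k\eta_k\Big((1+\theta_k)\norm{z_{j+1}-\hat x}^2-\norm{z_j-\hat x}^2\Big)\le\norm{a}^2+2\rho_kMr_k^{1+\nu}.
\]
Average these inequalities over $j$ with the weights $(1+\theta_k)^j/S_k$. The primal terms telescope, and Jensen's inequality applies to the dual terms. We obtain
\[
(1+\theta_k)\norm{\lambda_{k+1}-\hat\lambda}^2+\frac{\rho_k\eta_k}{S_k}\Big((1+\theta_k)^J\norm{x_{k+1}-\hat x}^2-\norm{x_k-\hat x}^2\Big)\le\norm{a}^2+2\rho_kMr_k^{1+\nu}.
\]
By~\eqref{eq:locked} and~\eqref{eq:Gamma_bound}, $\norm{a}^2\le\norm{\lambda_k-\hat\lambda}^2-2\rho_k\Gamma_k+\rho_k^2W_k^2D^2$. Dividing by $2\rho_k$ gives~\eqref{eq:step}.
\end{proof}

We now choose the parameters so that~\eqref{eq:step}, multiplied by $c_k$, telescopes. Let the integers $q,J,K$ and the real number $\beta$ satisfy
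\begin{equation}
q\ge2/\nu,\qquad\beta\ge6,\qquad J\beta\ge6q,\qquad K\ge q.\label{eq:conditions}
\end{equation}
Put $N:=K+q$, $r:=D\sqrt{\beta/N}$ and $\eta:=15Mr^{\nu-1}$. For $k\in[K]$, set
\begin{equation}
\alpha_k:=\frac{qk}{N(N-k)},\qquad W_k:=\prod_{i<k}\frac1{1+\alpha_i},\qquad\theta_k:=\frac{\beta N}{k(N-k)},\qquad\eta_k:=\frac{\eta}{W_k}\Big(1-\frac kN\Big)^2.\label{eq:schedule}
\end{equation}
The errors will be measured in units of $\Delta:=Mr^{1+\nu}$. Note that $\eta D^2=15\Delta N/\beta$. The Lyapunov sequence is
\[
V_k:=\frac{B_k}2\norm{\lambda_k-\hat\lambda}^2+\frac{P_k}{2S_k}\norm{x_k-\hat x}^2,\quad\mbox{where}\quad B_k:=\frac{q\,k^2}{\beta\eta(N-k)^2},\quad P_k:=\frac{\eta q\,k(N-k)}{N^3W_k^2}.
\]
For $k<K$ we have $c_k=\alpha_k/W_k$, and direct substitution gives $B_k=c_k/\rho_k$ and $P_k=c_k\eta_k$.

\begin{prop}\label{prop:schedule}
Under~\eqref{eq:conditions} and~\eqref{eq:schedule}, the iterates of Algorithm~\ref{algo:main} satisfy
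\begin{equation}
c_k\Gamma_k\le V_k-V_{k+1}+15q\Delta/N,\qquad\forall\,1\le k<K.\label{eq:recursion}
\end{equation}
\end{prop}

\begin{proof}
Fix $k<K$, so that $N-k\ge q+1\ge3$.

We first bound $W_k$. We have $\alpha_i=\frac q{N-i}-\frac qN$, and $1+a-b\ge(1+a)/(1+b)$ whenever $a\ge b\ge0$. Using also $\ln(1+a)\ge a/(1+a)$ and $\ln(1+b)\le b$, we get $\ln(1+\alpha_i)\ge\frac q{N+q-i}-\frac qN$. Summing over $i<k$ gives
\[
\frac1q\ln\frac1{W_k}\ge\ln\frac{N+q}{N+q-k+1}-1,\qquad\mbox{so}\qquad W_k^{1/q}\le e\,\frac{N-k+q+1}{N+q}\le2e\Big(1-\frac kN\Big).
\]
Since $W_k\le1$, $\nu\ge2/q$ and $4e^2<30$, we conclude that
\begin{equation}
W_k^\nu\le30(1-k/N)^2.\label{eq:W_decay}
\end{equation}
Hence $r_k:=W_kr$ satisfies $Mr_k^{\nu-1}\le2\eta_k$, and Proposition~\ref{prop:step} applies. After multiplication by $c_k$, the last two terms of~\eqref{eq:step} are
\[
\frac{c_k\rho_k}2W_k^2D^2=\frac{q\beta\eta D^2}{2N^2}=\frac{15q\Delta}{2N},\qquad c_kMr_k^{1+\nu}=\alpha_kW_k^\nu\Delta\le\frac{30q\,k(N-k)}{N^3}\Delta\le\frac{15q\Delta}{2N}.
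\]
It remains to check that
\begin{equation}
B_{k+1}\le(1+\theta_k)B_k\qquad\mbox{and}\qquad P_{k+1}/S_{k+1}\le(1+\theta_k)^JP_k/S_k.\label{eq:growth}
\end{equation}
Let $h_k:=\frac1k+\frac1{N-k}\le\frac43$, so that $\theta_k=\beta h_k$. The first inequality in~\eqref{eq:growth} follows from
\[
\frac{B_{k+1}}{B_k}=\Big(1+\frac N{k(N-k-1)}\Big)^2\le\Big(1+\frac32h_k\Big)^2\le1+6h_k\le1+\theta_k.
\]
For the second, we use $\alpha_k\le1$ to get
\[
\frac{P_{k+1}}{P_k}\le\Big(1+\frac1k\Big)(1+\alpha_k)^2\le\Big(1+\frac1k\Big)(1+3\alpha_k)\le1+\frac1k+\frac{3q}{N-k}\le1+3qh_k.
\]
Write $S(\theta):=\sum_{j=0}^{J-1}(1+\theta)^j$. Both $S(\theta)$ and $(1+\theta)^J/S(\theta)$ are nondecreasing in $\theta\ge0$, and both $\theta_k$ and $\theta_{k+1}$ are at least $\theta_k/2$. Therefore
\[
\frac{(1+\theta_k)^J}{S_k}\,S_{k+1}\ge\Big(1+\frac{\theta_k}2\Big)^J\ge1+\frac{J\beta h_k}2\ge1+3qh_k.
\]
This proves~\eqref{eq:growth}, and hence~\eqref{eq:recursion}.
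\end{proof}

Summing~\eqref{eq:recursion} and estimating the two boundary terms gives the convergence rate.

\begin{theorem}\label{thm:upper}
Under~\eqref{eq:conditions} and~\eqref{eq:schedule}, the output of Algorithm~\ref{algo:main} satisfies
\begin{equation}
G(\hat y_K)\le24\,q\,MD^{1+\nu}\Big(\frac{\beta}{K+q}\Big)^{\frac{1+\nu}2}.\label{eq:upper}
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:roadmap} and Proposition~\ref{prop:schedule} give
\[
G(\hat y_K)\le V_1+15q\Delta+D\norm{\lambda_K-\hat\lambda}-\frac{B_K}2\norm{\lambda_K-\hat\lambda}^2\le V_1+15q\Delta+\frac{D^2}{2B_K}.
\]
Since $N\le2K$ and $K\ge2$, the last term is
\[
\frac{D^2}{2B_K}=\frac{q\beta\eta D^2}{2K^2}=\frac{15q\Delta N}{2K^2}\le\frac{15}2q\Delta.
\]
To bound $V_1$, let $a:=\norm{\lambda_1-\hat\lambda}$ and $L:=Mr^{\nu-1}=\eta/15$. We have $\norm{x_1-\hat x}\le D$, so~\eqref{eq:coco} gives $a^2\le L(aD+\Delta)$. By Young's inequality, $a^2\le L^2D^2+2L\Delta=L\Delta(N/\beta+2)$. Using $S_1\ge1$, $N\ge4$ and $\beta\ge6$, we find
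\[
V_1\le\frac{q\Delta\,(N/\beta+2)}{30\beta(N-1)^2}+\frac{15q\Delta}{2\beta N}\le q\Delta.
\]
Altogether $G(\hat y_K)\le24q\Delta$, which is~\eqref{eq:upper}.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $q=J=\lceil2/\nu\rceil$ and $\beta=6$. For every $K\ge q$, Algorithm~\ref{algo:main} with the parameters~\eqref{eq:schedule} satisfies
\begin{equation}
G(\hat y_K)\le432\,\nu^{-1}MD^{1+\nu}K^{-\frac{1+\nu}2}.\label{eq:rate}
\end{equation}
In particular, if $\chi\ge1$, it reaches $G(\hat y_K)\le\eps$ with $K=\lceil(432\chi/\nu)^{2/(1+\nu)}\rceil=O(\nu^{-2}\chi^{2/(1+\nu)})$ LMO calls and at most $qK$ gradient calls. Together with Theorem~\ref{thm:lower}, this proves~\eqref{eq:main}.
\end{corollary}

\begin{proof}
Substitute $q\le3/\nu$ and $6^{(1+\nu)/2}\le6$ into~\eqref{eq:upper}. The stated value of $K$ is at least $432/\nu\ge q$.
\end{proof}

\begin{remark}
Three comments on Corollary~\ref{cor:upper} are in order. First,~\eqref{eq:rate} matches~\eqref{eq:lower} up to an absolute constant for all $K\ge\nu^{-4}$. For smaller $K$ the two bounds differ, and we leave the optimal rate in that range open. Second, the choice $J=1$ and $\beta=6q$ also satisfies~\eqref{eq:conditions}. It gives a single-loop method that makes $O(\nu^{-3}\chi^{2/(1+\nu)})$ calls to each oracle. Third, the parameters~\eqref{eq:schedule} depend on $K$, $\nu$, $M$ and $D$, so the method is not parameter-free.
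\end{remark}

\begin{remark}[Ill-conditioned smooth problems]
The uniformity of~\eqref{eq:rate} in $\nu$ has a consequence for smooth objectives. Suppose that $f$ satisfies~\eqref{eq:holder} with both $(H,0)$ and $(L,1)$, as a lightly smoothed Lipschitz function does. Since $\min\{Ht,Lt^2/2\}\le H^{1-\nu}L^\nu t^{1+\nu}$, it is $(2H^{1-\nu}L^\nu,\nu)$-H\"older smooth for every $\nu\in(0,1]$. Taking $1/\nu=\ln(e+LD/H)$ in~\eqref{eq:rate}, we see that for $\eps\le HD$, an FW gap of $\eps$ is reached after
\[
O\big(H^2D^2\eps^{-2}\ln^2(e+LD/H)\big)
\]
LMO calls. The classical bound $O(LD^2/\eps)$~\cite{Jaggi_13} is linear in $L$.
\end{remark}

\begin{remark}
Proposition~\ref{prop:step} adapts the recursion in~\cite[Proposition~3.1]{Zhao_26a}, including its contraction factor. There the reference point is an optimal primal-dual pair, and the LMO term has a favorable sign. Here the reference point is the output. The terms $\Gamma_k$ can then have either sign, but their weighted sum controls the FW gap. The telescoping of tail averages in Lemma~\ref{lem:roadmap} is related to last-iterate analyses of subgradient methods~\cite{Shamir_13,Zamani_23,Defazio_23}. Schedules that count down to a known horizon also appear in the method of Kim and Fessler~\cite{Kim_21} for reducing the gradient norm.
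\end{remark}

\section{A Meta Weight-Freezing Algorithm}\label{sec:meta}

Algorithm~\ref{algo:main} is optimal in LMO calls, but not in gradient calls. Since Lemma~\ref{lem:roadmap} does not require $y_1,\ldots,y_{K-1}$ to be LMO answers, we can produce them with any method $\calM$ for the objective gap. This leads to Algorithm~\ref{algo:meta}. It solves~\eqref{eq:P} approximately, freezes half of the free weight at the solution found, and solves again for the remaining weight.

\begin{algorithm}[t]
\caption{Solve, Freeze Half, and Repeat}\label{algo:meta}
\begin{algorithmic}[1]
\State {\bf Input}: $y_0\in\dom g$, an accuracy $\eps\in(0,MD^{1+\nu}]$, and a method $\calM$
\State {\bf Set}: $K:=1+\lceil\nu^{-1}\log_2(4\chi)\rceil$, $W_k:=2^{1-k}$ and $\eps_k:=\nu\eps W_k^{\nu/2}/8$ for $k\in[K]$, and $a_1:=0$
\For{$k=1,\ldots,K-1$}
\State Run $\calM$ from $y_0$ to find a point $y_k$ with objective gap at most $\eps_k$ for
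\begin{equation}
{\min}_y\;f_k(Ay)+g(y),\qquad\mbox{where}\quad f_k(x):=W_k^{-1}f(Aa_k+W_kx)\label{eq:stage}
\end{equation}
\State Set $\hat y_k:=a_k+W_ky_k$ and $a_{k+1}:=a_k+(W_k/2)\,y_k$
\EndFor
\State Compute $\lambda_K:=\nabla f(A\hat y_{K-1})$ and $y_K\in\argmin_y\,\ip{\lambda_K}{Ay}+g(y)$
\State {\bf Output}: $\hat y_K:=a_K+W_Ky_K$
\end{algorithmic}
\end{algorithm}

The subproblem~\eqref{eq:stage} has the same $A$, $g$ and $D$ as~\eqref{eq:P}, and a gradient of $f_k$ costs one gradient of $f$. Moreover, $f_k$ is $(MW_k^\nu,\nu)$-H\"older smooth, so the subproblems become easier at a geometric rate. The scheme is a counterpart of recursive regularization for the gradient norm~\cite{Allen_18,Foster_19}. There the iterates are localized by penalty terms, and here they are localized by the frozen weights. If $\calM$ is an AH method, then so is Algorithm~\ref{algo:meta}.

\begin{theorem}\label{thm:meta}
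The output of Algorithm~\ref{algo:meta} satisfies $G(\hat y_K)\le\eps$. In addition, fix one of the two oracles, and let $C>0$ and $\xi\ge1/2$. Suppose that on every instance of~\eqref{eq:P} with exponent $\nu$, and for every accuracy with $\chi\ge1$, the method $\calM$ reaches that objective gap with at most $C\chi^\xi$ calls to this oracle. Then Algorithm~\ref{algo:meta} calls it at most
\begin{equation}
1+7C\nu^{-1}(8\chi/\nu)^\xi\label{eq:meta_count}
\end{equation}
times.
\end{theorem}

\begin{proof}
We have $a_k=\sum_{i<k}w_iy_i$, so the points $\hat y_k$ agree with~\eqref{eq:yhat}. We use the notation~\eqref{eq:reference} and~\eqref{eq:c_Gamma}. For $k<K$, compare $y_k$ in~\eqref{eq:stage} with the point $W_k^{-1}\sum_{i\ge k}w_iy_i$. By the convexity of $g$,
\[
f(A\hat y_k)+W_kg(y_k)\le f(\hat x)+\sum_{i\ge k}w_ig(y_i)+W_k\eps_k.
\]
By the convexity of $f$ and~\eqref{eq:locked}, we have $f(A\hat y_k)-f(\hat x)\ge\sum_{i>k}w_i\ip{\hat\lambda}{Ay_k-Ay_i}$. These two inequalities give $\Gamma_k\le W_k\eps_k$. Since $c_k=1/W_k$, we obtain $c_k\Gamma_k\le\eps_k$.

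Next, $\norm{A\hat y_{K-1}-\hat x}\le W_KD$, so~\eqref{eq:grad_holder} gives $\norm{\lambda_K-\hat\lambda}\le2MW_K^\nu D^\nu$. We also have $W_K^\nu\le1/(4\chi)$, and $1-2^{-\nu/2}\ge\nu(1-2^{-1/2})\ge\nu/4$ by concavity. Lemma~\ref{lem:roadmap} now yields
\[
G(\hat y_K)\le\sum_{k<K}\eps_k+2MD^{1+\nu}W_K^\nu\le\frac{\nu\eps}{8}\cdot\frac4\nu+\frac\eps2=\eps.
\]

It remains to count the calls. For the $k$-th subproblem, the role of $\chi$ is played by
\[
\chi_k:=MW_k^\nu D^{1+\nu}/\eps_k=(8\chi/\nu)\,W_k^{\nu/2}.
\]
For $k<K$ we have $W_k^\nu>1/(4\chi)$, and hence $\chi_k\ge1$. The total number of calls is therefore at most
\[
1+C\sum_{k<K}\chi_k^\xi\le1+\frac{C(8\chi/\nu)^\xi}{1-2^{-\nu/4}}.
\]
Since $1-2^{-\nu/4}\ge\nu(1-2^{-1/4})\ge\nu/7$, this proves~\eqref{eq:meta_count}.
\end{proof}

For $A=I$, Zhao~\cite{Zhao_26b} gives a first-order AH method that reaches objective gap $\eps$ with $O(\chi^{2/(1+3\nu)})$ calls to the first-order oracle of $f$ and $O(\chi^{2/(1+\nu)})$ LMO calls. Using it as $\calM$ in Theorem~\ref{thm:meta}, we obtain the following result.

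\begin{corollary}\label{cor:both}
Let $A=I$ and fix $\nu\in(0,1]$. For $\chi\ge1$, there is a first-order AH method that finds $y$ with $G(y)\le\eps$ using
\[
O\big(\chi^{\frac2{1+3\nu}}\big)\ \mbox{first-order oracle calls}\qquad\mbox{and}\qquad O\big(\chi^{\frac2{1+\nu}}\big)\ \mbox{LMO calls},
\]
where the hidden constants depend only on $\nu$.
\end{corollary}

In high dimension, both orders are already necessary for the objective gap~\cite{Nemi_83,Zhao_26a}, so by~\eqref{eq:gap} they are optimal for the FW gap. For each fixed $\nu>0$, the two criteria thus have the same complexity in both oracles, up to a constant factor. Theorem~\ref{thm:lower} and Corollary~\ref{cor:upper} show that for the LMO this factor is of order $\nu^{-2}$.

\end{document}
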